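\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title[Uniform exact asymptotics in Billingsley's example]
{Uniform Exact Tail Asymptotics in Billingsley's Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Empirical distribution; Kolmogorov--Smirnov statistic; Exact large
deviations; Massart's inequality.}
\subjclass{60F10, 60E15, 62G30}

\begin{abstract}
Let $F_n$ be the empirical distribution function of $n$ i.i.d. random variables
with a continuous distribution function $F$. We prove that
$$
\PP\Big(\sup_t|F_n(t)-F(t)|\ge\varepsilon\Big)=\Big(1+O\Big(\frac1n\Big)\Big)\,
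2\sum_{k\ge1}(-1)^{k-1}\big[C(\varepsilon)e^{-nI(\varepsilon)}\big]^{k^2},
$$
where $I$ and $C$ are explicit and the relative error is uniform over all
$\varepsilon\in(0,1)$. Normal, moderate and large deviations are thus covered by
one formula, and the order $\frac1n$ of its error is exact. We also show, for
every $n$, that $e^{2n\varepsilon^2}\PP\big(\sup_t[F_n(t)-F(t)]\ge\varepsilon\big)$
decreases in $\varepsilon$. This is a conditional form of Massart's inequality.
\end{abstract}

\maketitle

\section{\bf Introduction}
\label{sec-1}

Let $\xi_1,\xi_2,\ldots$ be independent random variables in $[0,1]$ with a common
continuous distribution function $F$. Put
$F_n(t)=\frac1n\sum_{k=1}^nI_{\{\xi_k\le t\}}$ and
$$
D_n^\pm=\sup_{t\in[0,1]}\pm[F_n(t)-F(t)],\qquad D_n=\max(D_n^+,D_n^-).
$$
Kolmogorov's theorem says that $\PP(\sqrt nD_n\ge\lambda)\to\Theta(e^{-2\lambda^2})$, where
$$
\Theta(q)=2\sum_{k\ge1}(-1)^{k-1}q^{k^2}.
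$$
Liptser (2009), \cite{Lip}, used martingales to obtain a ``Kolmogorov bound''
$\PP(D_n\ge\varepsilon)\le2e^{-n\delta_\varepsilon}$. From it he derived that, for
$\alpha\in(0,\frac12)$, $x>0$ and $T$ close to $1$,
\begin{equation}\label{eq:Lip}
\lim_{n\to\infty}\frac1{n^{1-2\alpha}}\log
\PP\Big(\sup_{t\in[0,T]}n^\alpha|F_n(t)-F(t)|\ge x\Big)=-2x^2 .
\end{equation}

Sharper results exist. To describe them, set
$$
p(s)=\frac1s-\frac1{e^s-1},\qquad
\Phi(s)=\log\frac{e^s-1}{s}+\frac{s}{e^s-1}-1 .
$$
For $\varepsilon\in(0,1)$, let $\theta=\theta(\varepsilon)>0$ be the root of
$\Phi'(\theta)=\varepsilon$, and put
\begin{equation}\label{eq:ICQ}
I(\varepsilon)=\varepsilon\theta-\Phi(\theta),\qquad
C(\varepsilon)=\frac{p(\theta)}{\sqrt{\Phi''(\theta)}},\qquad
Q_n(\varepsilon)=C(\varepsilon)e^{-nI(\varepsilon)} .
\end{equation}
Then $I(\varepsilon)>2\varepsilon^2$ and $C(\varepsilon)<1$ (see Section \ref{sec-2.1}).

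The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), \cite{DKW}, holds in the form
\begin{equation}\label{eq:Mas}
\PP(D_n^+\ge\varepsilon)\le e^{-2n\varepsilon^2}.
\end{equation}
Massart (1990), \cite{Mas}, proved this when the right side is at most $\frac12$.
Reeve (2024), \cite{Ree}, removed the restriction, and his Theorem 1 gives the
smaller bound $e^{-nI(\varepsilon)}$.

The known asymptotic formulas are tied to particular zones. For $\varepsilon$ of
order $n^{-1/2}$ there are expansions in powers of $n^{-1/2}$; see Smirnov (1944),
\cite{Smi}, and Lauwerier (1963), \cite{Lau}, for $D_n^+$, and Pelz and Good (1976),
\cite{PG}, for $D_n$. Their relative error grows with $\sqrt n\,\varepsilon$. Inglot
and Ledwina (1990), \cite{IL}, obtained moderate and Cram\'er-type deviations from
strong approximation. For fixed $\varepsilon$, the rate $I$ goes back to Sethuraman
(1964), \cite{Set}, and the equivalence $\PP(D_n^+\ge\varepsilon)\sim Q_n(\varepsilon)$
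is due to Siegmund (1982), \cite{Sie}.

Our main result needs no division into zones. There is an absolute constant $c$ such
that, for all $n\ge1$ and all $\varepsilon\in(0,1)$,
\begin{gather}
\Big|\frac{\PP(D_n^+\ge\varepsilon)}{Q_n(\varepsilon)}-1\Big|\le\frac cn,
\label{eq:one}\\
\Big|\frac{\PP(D_n\ge\varepsilon)}{\Theta(Q_n(\varepsilon))}-1\Big|\le\frac cn .
\label{eq:two}
\end{gather}
The order $\frac1n$ is exact in both, and \eqref{eq:one} is the first term of a
uniform expansion (Theorem \ref{theo-4.1}). So Reeve's bound may be multiplied by
$C(\varepsilon)(1+\frac cn)$, and it is reversed when multiplied by
$C(\varepsilon)(1-\frac cn)$. By \eqref{eq:two}, $\Theta(Q_n(D_n))$ equals the
$p$-value of Kolmogorov's test up to a factor $1+O(\frac1n)$, however small that
$p$-value is. We have not computed $c$. As an illustration, for $n=5$ and $\theta=2$
(that is, $\varepsilon\approx0.451$) one has $\PP(D_n^+\ge\varepsilon)\approx0.096$ and
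$Q_n(\varepsilon)\approx0.095$, while the bounds of Reeve and Massart are $0.118$ and $0.131$.

In particular, the logarithm can be removed from \eqref{eq:Lip}. For
$\alpha\in(0,\frac12)$, $x>0$ and any $T$ with $F(T)>\frac12$,
\begin{equation}\label{eq:trunc}
\PP\Big(\sup_{t\in[0,T]}n^\alpha|F_n(t)-F(t)|\ge x\Big)
=2Q_n(xn^{-\alpha})\Big(1+O\Big(\frac1n\Big)\Big).
\end{equation}

Our second result contains no unspecified constant. For all $n\ge1$ and
$0\le\varepsilon_0<\varepsilon\le1$,
\begin{equation}\label{eq:cond}
\PP\big(D_n^+\ge\varepsilon\,\big|\,D_n^+\ge\varepsilon_0\big)
<e^{-2n(\varepsilon^2-\varepsilon_0^2)} .
\end{equation}
The case $\varepsilon_0=0$ is \eqref{eq:Mas}. The proof is an identity which expresses
the excess of the hazard rate of $D_n^+$ over $4n\varepsilon$ as a sum of squares.

The tools are classical. Generating functions for $D_n^+$ and $D_n$ can be found in
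Kemperman (1961), \cite{Kem}, and Durbin (1973), \cite{Dur}. Their derivation from a
Poisson process of rate less than one is an idea of Dwass (1974), \cite{Dwa}. The scheme
of isolating a leading pole and then applying the saddle point method is the one used
for random walks by Borovkov (1962), \cite{Bor}. What is new, to the best of our
knowledge, is the inequality \eqref{eq:cond} and the validity of \eqref{eq:one} and
\eqref{eq:two} on the whole range of $\varepsilon$, up to both of its ends.

Auxiliary facts are collected in Section \ref{sec-2}. Section \ref{sec-3} proves
\eqref{eq:cond}, Section \ref{sec-4} proves \eqref{eq:one}, and Section \ref{sec-5}
proves \eqref{eq:two} and \eqref{eq:trunc}. A uniform version of Laplace's method is
given in the Appendix.

\section{\bf Renewal theory and the empirical distribution}
\label{sec-2}

Passing to $F(\xi_k)$, we assume that $F(t)\equiv t$. The variables $D_n^+$ and $D_n^-$
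have the same law, which has no atoms. Let $U_1,U_2,\ldots$ be independent and uniform
on $[0,1]$, and put
$$
S_k=U_1+\dots+U_k,\qquad \nu(a)=\min\{k:S_k>a\},\qquad g_a(z)=\EE z^{\nu(a)} .
$$
Since $\PP(\nu(a)>k)\le a^k/k!$, the function $g_a$ is entire. The letter $c$ denotes
positive constants which may change from line to line. Neither they nor the constants
in $O(\cdot)$ depend on $n$ or $\varepsilon$.

\subsection{The Rate and the Prefactor}
\label{sec-2.1}

Set $m(s)=\EE e^{sU_1}=(e^s-1)/s$ and $z(s)=1/m(s)$. Then
$$
sp(s)=1-z(s),\qquad \frac{m'(s)}{m(s)}=1-p(s),\qquad \Phi(s)=z(s)-1-\log z(s).
$$
Differentiation gives $\Phi'=sp(1-p)$ and $sp'=1-2p-\Phi'$, and hence
\begin{equation}\label{eq:Phi2}
\Phi''=p^2+(1-2p)(1-p)z .
\end{equation}
For $s>0$, the number $1-p(s)$ is the mean of the uniform law tilted by $e^{su}$, so that
$0<p(s)<\frac12$. Therefore $\Phi''>p^2$, and $\Phi'$ increases from $0$ to $1$ on
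$[0,\infty)$. Thus \eqref{eq:ICQ} makes sense and $C<1$. By \eqref{eq:Phi2},
$C(\varepsilon)\to1$ as $\varepsilon\to0$ and as $\varepsilon\to1$, so $\inf C>0$.
Further, $\Phi'(s)<s/4$ and $I'=\theta$ give
\begin{equation}\label{eq:crude}
\Phi(s)\le s^2/8\quad(s\ge0),\qquad \theta>4\varepsilon,\qquad I(\varepsilon)>2\varepsilon^2 .
\end{equation}
Since $p(-s)=1-p(s)$, the function $\Phi$ is even. Near the origin,
\begin{equation}\label{eq:Taylor}
\begin{aligned}
p(s)&=\tfrac12-\tfrac{s}{12}+\tfrac{s^3}{720}+O(s^5),&
\Phi(s)&=\tfrac{s^2}{8}-\tfrac{s^4}{576}+O(s^6),\\
I(\varepsilon)&=2\varepsilon^2+\tfrac49\varepsilon^4+O(\varepsilon^6),&
C(\varepsilon)&=1-\tfrac23\varepsilon+O(\varepsilon^2).
\end{aligned}
\end{equation}

The exponent in \cite{Ree} is $\min_y\kl(y+\varepsilon\|y)$, where $\kl$ is the relative
entropy of two Bernoulli laws. It equals $I(\varepsilon)$, because
$$
\kl(y+\varepsilon\|y)\ge\theta(y+\varepsilon)-\log(1-y+ye^\theta)\ge I(\varepsilon),
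$$
with equality throughout at $y=p(\theta)$.

\subsection{Generating Functions}

For $t\ge0$, the sequence $z(t)^ke^{tS_k}$ is a positive martingale. Stopping it at
$\nu(a)$, we get Lundberg's inequality
\begin{equation}\label{eq:Lund}
|g_a(z)|\le e^{-at}\qquad\text{for }|z|\le z(t).
\end{equation}
Put $\omega_n=n!\,e^nn^{-n}=\sqrt{2\pi n}\,(1+\frac1{12n}+\cdots)$. For $f$ analytic near
the origin, define
$$
\LL f=\frac{\omega_n}{2\pi i}\oint e^{n(z-1)}z^{-n}f(z)\,\frac{dz}{z}.
$$
Thus $\LL z^k=b_k$, where $b_k=\prod_{j=0}^{k-1}(1-j/n)$. Note that $b_0=b_1=1$, and
that $b_k=0$ for $k>n$.

\begin{lemma}\label{lem-2.1}
With $a=n\varepsilon$,
\begin{itemize}
\item[{\bf (i)}] $\PP(D_n^+\ge\varepsilon)=\LL g_a=\EE b_{\nu(a)}$;
\item[{\bf (ii)}] $\PP(D_n\ge\varepsilon)=2\LL g_a+\LL R$, where
$R=\dfrac{2g_ag_{2a}-g_a^2-g_{2a}}{1-g_{2a}}$;
\item[{\bf (iii)}] $nD_n^+$ has the law of $S_K$, where $K$ is independent of $(U_k)$ and
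$\PP(K\ge k)=b_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a>0$ and $z\in(0,1)$. Let $N$ be a Poisson process of rate $z$, and let
$Y_t=y+N_t-t$. The process $Y$ tends to $-\infty$ and has no downward jumps. By the
Pollaczek--Khinchine formula (see \cite[Ch.~IV]{AA}), $\sup_tY_t-y$ has the law of
$S_{K'}$, where $K'$ is independent of $(U_k)$ and $\PP(K'\ge k)=z^k$. Hence
$\PP(\sup_tY_t-y>u)=g_u(z)$ for $u\ge0$. In particular, a visit of $Y$ to zero is the
last one with probability $1-z$.

For $y\le0$, let $V(y)$ be the mean number of visits to zero, time $0$ included, before
$Y$ exceeds $a$. Decomposing by the last visit, we see that $(1-z)V(y)$ is the
probability that $Y$ visits zero and never exceeds $a$. So
$$
(1-z)V(0)=1-g_a,\qquad (1-z)V(-a)=g_a-g_{2a}.
$$
Started at $0$, the process must pass through $-a$. By the Markov property, it does so
before exceeding $a$ with probability $(1-g_a)/(1-g_{2a})$. The mean number of its visits
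to zero before leaving $(-a,a]$ is therefore
$$
V(0)-\frac{1-g_a}{1-g_{2a}}V(-a)=\frac{(1-g_a)^2}{(1-z)(1-g_{2a})}.
$$

On the other hand, for $y=0$ the visits occur at the integers $j$ with $N_j=j$. Given
$N_j=j$, the path $(Y_{jt})_{t\in[0,1]}$ is distributed as $j[F_j(t)-t]$. With
$x=ze^{-z}$ we obtain
\begin{align*}
1+\sum_{j\ge1}\frac{j^jx^j}{j!}\PP(jD_j^+<a)&=\frac{1-g_a(z)}{1-z},\\
1+\sum_{j\ge1}\frac{j^jx^j}{j!}\PP(jD_j<a)&=\frac{(1-g_a(z))^2}{(1-z)(1-g_{2a}(z))}.
\end{align*}
These identities extend to small complex $z$. Extract the coefficient of $x^n$ by
Cauchy's formula, using $dx/x=(1-z)\,dz/z$. Since $\LL1=1$, this gives {\bf (i)} and
{\bf (ii)}. Finally, $\EE b_{\nu(a)}=\PP(K\ge\nu(a))=\PP(S_K>a)$, which is {\bf (iii)}.
\end{proof}

Since $|g_{2a}(z)|\le|z|$ for $|z|\le1$, the function $R$ is analytic in the open unit disc.

\subsection{The Cram\'er--Lundberg Estimate for Complex $\pmb{z}$}

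Put $r=p/(1-p)$.

\begin{lemma}\label{lem-2.2}
Given $\theta_1>0$, there are $\gamma,\delta,c>0$ with the following property. For each
$t\in[0,\theta_1]$, the function $z(s)$ has an analytic inverse $s(z)$ on the disc
$|z-z(t)|<\delta$, with $|s(z)-t|<\gamma/2$. On this disc, for all $a>0$,
$$
g_a(z)=r(s(z))e^{-as(z)}+(1-z)h_a(z),\qquad |h_a(z)|\le ce^{-a(t+\gamma)},
$$
where $h_a$ is analytic.
\end{lemma}

\begin{proof}
In any half-plane $\re s\le\text{const.}$, the function $m$ is bounded and is
$O(1/|s|)$. Also $m'(t)>0$, and $|m(s)|<m(t)$ if $\re s\le t$, $s\ne t$. Hence there is
$\gamma>0$ such that, for every $t\in[0,\theta_1]$, the only root of $m(s)=m(t)$ with
$\re s\le t+\gamma$ is $t$. Indeed, otherwise we could find $s_j\ne t_j$ with
$m(s_j)=m(t_j)$ and with a common real limit, near which $m$ is injective. We take
$\gamma$ so small that $\Phi$ and $r$ are analytic and bounded within distance $\gamma$ of
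$[0,\theta_1]$.

By compactness, $|1-z(t)m(s)|$ is bounded away from zero on the set
$\{\re s\le t+\gamma,\ |s-t|\ge\gamma/2\}$, uniformly in $t$. The same holds for
$|1-zm(s)|$ if $|z-z(t)|<\delta$ and $\delta$ is small. By Rouch\'e's theorem, $1-zm(s)$
then has exactly one zero $s(z)$ with $\re s\le t+\gamma$. It is simple, and
$|s(z)-t|<\gamma/2$.

Since $\{\nu(a)=k\}=\{S_{k-1}\le a<S_k\}$, for $\re s$ sufficiently negative we have
$$
\int_0^\infty e^{sa}[g_a(z)-z]\,da=\sum_{k\ge1}z^km^{k-1}\frac{m-1}{s}+\frac zs
=\frac{(1-z)\,zm(s)}{s\,(1-zm(s))}.
$$
The right side is $O(|s|^{-2})$ in vertical strips. Invert the transform and move the
line of integration to $\re s=t+\gamma$. For $z\ne1$, the pole at $0$ contributes $-z$,
and the pole at $s(z)$ contributes $r(s(z))e^{-as(z)}$. What remains is $(1-z)h_a(z)$,
where
$$
h_a(z)=\frac1{2\pi i}\int_{\re s=t+\gamma}\frac{zm(s)e^{-as}}{s\,(1-zm(s))}\,ds .
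$$
This function obeys the stated bound. The case $z=1$ follows by continuity.
\end{proof}

\section{\bf The Kolmogorov bound in conditional form}
\label{sec-3}

Let $f_k$ be the density of $S_k$.

\begin{theorem}\label{theo-3.1}
For all $n\ge1$ and $\varepsilon\in[0,1]$,
$$
e^{2n\varepsilon^2}\PP(D_n^+\ge\varepsilon)
=1-\int_0^{n\varepsilon}e^{2a^2/n}\sum_{k=1}^nb_kf_k(a)\frac{(k-2a)^2}{nk}\,da .
$$
In particular, the left side is strictly decreasing in $\varepsilon$, and
\eqref{eq:cond} holds.
\end{theorem}

\begin{proof}
We begin with an identity of ballot type. By symmetry, $\EE(U_k|S_k=a)=a/k$. So, for
$k\ge2$,
\begin{align*}
\PP(\nu(a)=k)&=\int_0^1(1-u)f_{k-1}(a-u)\,du\\
&=f_k(a)\,\EE(1-U_k|S_k=a)=\Big(1-\frac ak\Big)f_k(a).
\end{align*}
For $k=1$, the equality of the extreme terms is obvious.

Put $G(a)=\PP(nD_n^+\ge a)$ and note that $\PP(K=k)=b_k-b_{k+1}=kb_k/n$. Parts {\bf (i)}
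and {\bf (iii)} of Lemma \ref{lem-2.1} give, respectively,
$$
G(a)=\sum_{k=1}^nb_k\Big(1-\frac ak\Big)f_k(a),\qquad
-G'(a)=\sum_{k=1}^nb_k\,\frac kn\,f_k(a)\quad\text{a.e.}
$$
Consequently,
$$
-G'(a)-\frac{4a}{n}G(a)=\sum_{k=1}^nb_kf_k(a)\frac{(k-2a)^2}{nk}\quad\text{a.e.}
$$
The function $G$ is absolutely continuous and $G(0)=1$. Multiplying by $e^{2a^2/n}$ and
integrating, we obtain the identity. The term $k=n$ is positive for almost all
$a\in(0,n)$, so the decrease is strict.
\end{proof}

\section{\bf The proof of (\ref{eq:one})}
\label{sec-4}

The estimate \eqref{eq:one} is the case $J=1$ of the following theorem.

\begin{theorem}\label{theo-4.1}
There are $\gamma>0$ and bounded functions $c_1,c_2,\ldots$ on $(0,1)$ such that, for each
$J\ge1$, uniformly in $n\ge1$ and $\varepsilon\in(0,1)$,
$$
\PP(D_n^+\ge\varepsilon)=Q_n(\varepsilon)\bigg\{1+\sum_{j=1}^{J-1}\frac{c_j(\varepsilon)}{n^j}
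+O\Big(\frac1{n^J}+\frac{e^{-\gamma n\varepsilon}}{n}\Big)\bigg\}.
$$
Moreover, $c_1(\varepsilon)=\frac4{45}\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Write $a=n\varepsilon$, $\theta=\theta(\varepsilon)$, $I=I(\varepsilon)$ and
$$
\Psi(s)=\Phi(s)-\Phi(\theta)-\varepsilon(s-\theta),
$$
so that $e^{n\Phi(s)-as}=e^{-nI}e^{n\Psi(s)}$. Since $\inf C>0$, errors may be measured
against $e^{-nI}$. We use different contours for large and for bounded $\theta$.

\smallskip
{\bf 1. Large $\pmb\theta$.} For $\re s>0$,
$\int_{\mathbb R}e^{su}\PP(S_K>u)\,du=\EE m(s)^K/s$. This is integrable on vertical
lines, since $K\ge1$. By Lemma \ref{lem-2.1}{\bf (iii)} and Fourier inversion,
\begin{equation}\label{eq:line}
\PP(D_n^+\ge\varepsilon)=\frac1{2\pi}\int_{\mathbb R}e^{-as}\,\frac{\EE m(s)^K}{1+iv}\,dv,
\qquad s=\theta(1+iv).
\end{equation}
Summation by parts gives $\EE z^{-K}=1+(1-z)\sum_{k=1}^nb_kz^{-k}$. Moreover,
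$$
\sum_{k=1}^nb_kz^{-k}=\frac{n!}{(nz)^n}\sum_{j=0}^{n-1}\frac{(nz)^j}{j!}
=\omega_ne^{n(z-1)}z^{-n}-\sum_{j\ge0}\frac{n!\,n^j}{(n+j)!}z^j .
$$
The coefficients of the last series do not exceed $1$. Hence
\begin{equation}\label{eq:K}
\big|\EE z^{-K}-\omega_n(1-z)e^{n(z-1)}z^{-n}\big|\le4\qquad\text{for }0<|z|\le\tfrac12 .
\end{equation}

For complex $v$ with $|v|\le\frac12$, we have $z(s)=O(\theta e^{-\theta/2})$ and
$\Phi(s)=s-\log s-1+O(\theta e^{-\theta/2})$. Also
$\varepsilon=1-\frac1\theta+O(\theta e^{-\theta})$. Thus, as $\theta\to\infty$, uniformly in
this disc,
$$
\psi(v):=\Psi(s)\to iv-\log(1+iv),\qquad
\chi(v):=\theta p(s)=\frac{1-z(s)}{1+iv}\to\frac1{1+iv}.
$$
So Lemma \ref{lem-A.1} applies, with $\kappa=\theta^2\Phi''(\theta)$, on an interval
$[-v_0,v_0]$ which is the same for all large $\theta$. By \eqref{eq:K}, this interval
contributes to \eqref{eq:line} the amount
\begin{equation}\label{eq:main1}
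\frac{\omega_n}{2\pi}e^{-nI}\int_{-v_0}^{v_0}e^{n\psi(v)}\chi(v)\,dv
+O\big(e^{-nI-n\Phi(\theta)}\big).
\end{equation}
Lemma \ref{lem-A.1} and Stirling's series turn \eqref{eq:main1} into the required
expansion. Its leading term is $e^{-nI}\chi(0)/\sqrt\kappa=Q_n(\varepsilon)$.

Now fix $\rho$ with $|1+iv_0|^{-1}<\rho<1$. For large $\theta$ and real $v$,
$$
|m(s)|\le\frac{m(\theta)\coth(\theta/2)}{|1+iv|}\le\rho\,m(\theta)\frac{|1+iv_0|}{|1+iv|}.
$$
Since $K\ge1$, the part $|v|>v_0$ of \eqref{eq:line} is at most
$ce^{-a\theta}\EE[\rho\,m(\theta)]^K$ in modulus. By \eqref{eq:K} with $z=z(\theta)/\rho$,
this does not exceed
$$
ce^{-nI}\Big\{4e^{-n\Phi(\theta)}+\omega_n\big[\rho\,e^{z(\theta)(1/\rho-1)}\big]^n\Big\}.
$$
For large $\theta$, the square bracket is at most $\sqrt\rho$. This proves the expansion
for $\theta\ge\theta_1$, where $\theta_1$ is an absolute constant. We take
$\theta_1\ge\theta(\frac12)$.

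\smallskip
{\bf 2. Bounded $\pmb\theta$.} For $t\in[0,\theta_1]$ and $z=z(t)e^{i\varphi}$ with
$|\varphi|\le\pi$,
\begin{equation}\label{eq:circle}
\big|e^{n(z-1)}z^{-n}\big|=e^{n\Phi(t)-nz(t)(1-\cos\varphi)}\le e^{n\Phi(t)-cn\varphi^2}.
\end{equation}
Let $\theta\le\theta_1$ and take $t=\theta$. By Lemma \ref{lem-2.1}{\bf (i)},
$$
\PP(D_n^+\ge\varepsilon)=\frac{\omega_n}{2\pi}\int_{-\pi}^{\pi}e^{n(z-1)}z^{-n}g_a(z)\,d\varphi .
$$
Fix a small $\varphi_0\in(0,\delta/2)$. By \eqref{eq:Lund} and \eqref{eq:circle}, the part
$|\varphi|>\varphi_0$ is $O(e^{-nI-cn})$. On the remaining arc we split $g_a$ according to
Lemma \ref{lem-2.2}.

The first summand gives
\begin{equation}\label{eq:main2}
\frac{\omega_n}{2\pi}e^{-nI}\int_{-\varphi_0}^{\varphi_0}e^{n\Psi(s)}r(s)\,d\varphi,
\qquad s=s\big(z(\theta)e^{i\varphi}\big).
\end{equation}
Here $d\varphi=i(1-p(s))\,ds$. So Lemma \ref{lem-A.1} applies in the variable $\varphi$,
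uniformly in $\theta\in[0,\theta_1]$, with $\kappa=\Phi''(\theta)/(1-p(\theta))^2$. We again
get an expansion whose leading term is $e^{-nI}r(\theta)/\sqrt\kappa=Q_n(\varepsilon)$.

For the second summand, $(1-z)h_a(z)$, observe that
$$
(1-z)e^{n(z-1)}z^{-n}=\frac in\,\frac{d}{d\varphi}\big[e^{n(z-1)}z^{-n}\big],
$$
and integrate by parts. By Cauchy's estimate, $h_a'=O(e^{-a(\theta+\gamma)})$ on the arc.
In view of \eqref{eq:circle}, the contribution of this summand is
$$
O\Big(\frac{\omega_n}{n}\,e^{n\Phi(\theta)-a(\theta+\gamma)}\big(n^{-1/2}+e^{-cn}\big)\Big)
=O\Big(\frac{e^{-nI-\gamma a}}{n}\Big).
$$
The expansion is now proved for all $\varepsilon$.

\smallskip
{\bf 3. The first coefficient.} Up to constant factors, both \eqref{eq:main1} and
\eqref{eq:main2} integrate $e^{n\Psi(s)}p(s)\,ds$. So we may compute the coefficients in
the variable $v$ given by $s=\theta+iv$. Formula \eqref{eq:alpha1} yields
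$$
c_1=\frac1{12}-\frac{p''}{2p\Phi''}+\frac{p'\Phi'''}{2p(\Phi'')^2}
+\frac{\Phi^{(4)}}{8(\Phi'')^2}-\frac{5(\Phi''')^2}{24(\Phi'')^3},
$$
with all functions evaluated at $\theta$. By \eqref{eq:Taylor},
$$
c_1=\frac1{12}-\frac\theta{30}+\frac\theta{18}-\frac1{12}+O(\theta^2)
=\frac{4\varepsilon}{45}+O(\varepsilon^2).\qedhere
$$
\end{proof}

\section{\bf The proof of (\ref{eq:two}) and (\ref{eq:trunc})}
\label{sec-5}

Put $\Theta_1(q)=\Theta(q)-2q$. For $q=e^{-t}$, $t>0$, the identities of Gauss and Jacobi read
$$
1-\Theta(q)=\prod_{j\ge1}\frac{1-q^j}{1+q^j}
=2\sqrt{\frac\pi t}\sum_{k\ge0}e^{-\pi^2(2k+1)^2/(4t)} .
$$
They imply that, for $q\in(0,1)$,
\begin{equation}\label{eq:Theta}
\Theta(q)\ge q,\qquad 1-\Theta(q)\le2(1-q)^2,\qquad |\Theta_1(q)|+|q\Theta_1'(q)|\le cq^4 .
\end{equation}
The first two bounds come from the product. The third comes from the series defining
$\Theta$ if $q\le\frac12$, and from Jacobi's series otherwise.

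\begin{theorem}\label{theo-5.1}
Uniformly in $n\ge1$ and $\varepsilon\in(0,1)$,
$$
\PP(D_n\ge\varepsilon)=\Theta(Q_n(\varepsilon))\big(1+O(1/n)\big).
$$
\end{theorem}

\begin{proof}
Write $a=n\varepsilon$ and $Q=Q_n(\varepsilon)$. By \eqref{eq:one},
$\PP(D_n\ge\varepsilon)\le cQ\le c\,\Theta(Q)$. So we may assume that $n$ is large. By Lemma
\ref{lem-2.1}{\bf (ii)}, \eqref{eq:one} and \eqref{eq:Theta}, the assertion is equivalent to
\begin{equation}\label{eq:goal}
\LL R=\Theta_1(Q)+O(Q/n).
\end{equation}

\smallskip
{\bf 1. The case $\pmb{a\le n^{1/4}}$.} Divide $[0,1]$ into five equal intervals. If
$D_n<\varepsilon$, the number of observations in each of them is within $2a$ of $n/5$. This
leaves at most $(4a+1)^4=O(n)$ outcomes of a multinomial vector. By Stirling's formula,
each has probability $O(n^{-2})$. Hence $\PP(D_n\ge\varepsilon)=1-O(1/n)$. By
\eqref{eq:Taylor}, $1-Q=O(n^{-1/2})$, so that $\Theta(Q)=1-O(1/n)$ as well.

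\smallskip
{\bf 2. The case $\pmb{a\ge\sqrt{n\log n}}$.} Here $Q\le e^{-2a^2/n}\le n^{-2}$, and so
$\Theta_1(Q)=O(Q/n)$. If $\varepsilon>\frac12$, then $\LL R=0$, because $D_n^++D_n^-\le1$.
Otherwise $\theta\le\theta_1$, and we integrate over $|z|=z(\theta)$. By \eqref{eq:crude},
$a\theta\ge4a^2/n\ge4\log n$. So \eqref{eq:Lund} gives $|R|\le ce^{-2a\theta}$ on this
circle, and \eqref{eq:circle} gives
$$
|\LL R|\le ce^{n\Phi(\theta)-2a\theta}\le cQe^{-4a^2/n}=O(Q/n).
$$

\smallskip
{\bf 3. The case $\pmb{n^{1/4}<a<\sqrt{n\log n}}$.} Put
$$
\Lambda=\frac{a+\frac16}{\sqrt n}\ge n^{-1/4},\qquad \sigma=1+4\Lambda=O(\sqrt{\log n}).
$$
By \eqref{eq:Taylor},
\begin{equation}\label{eq:Qq}
\log Q=-2\Lambda^2+O\big((1+\Lambda^4)/n\big).
\end{equation}
In particular, $Q\ge cn^{-2}$. Call a quantity \emph{negligible} if it is $O(n^{-M})$ for
every $M$. Such quantities do not affect \eqref{eq:goal}.

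We compute $\LL R$ on the circle $z=z(\sigma/\sqrt n)e^{i\varphi}$. By \eqref{eq:Lund},
$|1-g_{2a}|\ge cn^{-1/4}$ there. Also $n\Phi(\sigma/\sqrt n)\le\sigma^2/8=O(\log n)$. By
\eqref{eq:circle}, the part $|\varphi|>n^{-1/2}\log n$ is negligible. On the remaining arc
we apply Lemma \ref{lem-2.2} with $t=0$. Since $e^{-\gamma a}$ is negligible, $g_a$ and
$g_{2a}$ may be replaced by $r(s)e^{-as}$ and $r(s)e^{-2as}$, where $s=s(z)$.

Introduce the odd functions
$$
\ell(s)=-\tfrac12\log r(s)=\tfrac s6+O(s^3),\qquad w=as+\ell(s).
$$
Then $re^{-as}=e^{-w-\ell}$, $re^{-2as}=e^{-2w}$ and $1-p=e^\ell/(2\cosh\ell)$. After the
replacement, $(1-p)R$ becomes
$$
\frac{e^{-3w}/\cosh\ell-e^{-2w}}{1-e^{-2w}}=-A(w)-\Big(1-\frac1{\cosh\ell}\Big)B(w),
$$
where
$$
A(w)=\frac{e^{-2w}}{1+e^{-w}}=\sum_{k\ge2}(-1)^ke^{-kw},\qquad
B(w)=\frac{e^{-3w}}{1-e^{-2w}}=\sum_{k=3,5,\ldots}e^{-kw}.
$$

Set $s=\zeta/\sqrt n$, so that $w=\Lambda\zeta+O(|\zeta|^3n^{-3/2})$. Since
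$\log m(s)=s/2+O(s^2)$, on our arc
$$
\zeta=\sigma-2i\sqrt n\,\varphi+O(n^{-1/2}\log^2n).
$$
In the rectangle $|\re\zeta-\sigma|\le\frac12$, $|\im\zeta|\le3\log n$ we have
$\re w\ge\Lambda/4$. So there are no poles in it, and $|A(w)|+|B(w)|\le cn^{1/4}$. We also
have $|e^{n\Phi(s)}|\le c|e^{\zeta^2/8}|$ there, and this is negligible near the ends of the
arc. We may therefore move the path to the segment $\zeta=\sigma+iy$, $|y|\le2\log n$.
Recalling that $d\varphi=i(1-p)\,ds$, we get, up to a negligible error,
\begin{equation}\label{eq:LR}
\LL R=-\frac{\omega_n}{2\pi\sqrt n}\int_{|y|\le2\log n}e^{n\Phi(s)}
\Big[A(w)+\Big(1-\frac1{\cosh\ell}\Big)B(w)\Big]dy .
\end{equation}

On this segment $|\zeta|\ge1$, and
$$
e^{n\Phi(s)}=e^{\zeta^2/8}\Big[1-\frac{\zeta^4}{576n}+O\Big(\frac{|\zeta|^8}{n^2}\Big)\Big],
\qquad 1-\frac1{\cosh\ell}=\frac{\zeta^2}{72n}+O\Big(\frac{|\zeta|^4}{n^2}\Big).
$$
Between the points $w$ and $\Lambda\zeta$, we have $|A|+|B|\le cn^{1/4}e^{-2\Lambda\sigma}$ and
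$|A'|+|B'|\le cn^{1/2}e^{-2\Lambda\sigma}$. Hence the integrand in \eqref{eq:LR} equals
$$
e^{\zeta^2/8}\Big[\Big(1-\frac{\zeta^4}{576n}\Big)A(\Lambda\zeta)+\frac{\zeta^2}{72n}B(\Lambda\zeta)
+O\Big(\frac{|\zeta|^8e^{-2\Lambda\sigma}}{n}\Big)\Big].
$$
Since $\sigma^2/8-2\Lambda\sigma\le\frac18-6\Lambda^2$, the remainder integrates to
$O(e^{-2\Lambda^2}/n)$. In the other terms we extend the integration to all real $y$, at a
negligible cost. We then integrate the series for $A$ and $B$ termwise, using
$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\zeta^je^{\zeta^2/8-u\zeta}\,dy=(-1)^jH^{(j)}(u),
\qquad H(u)=2e^{-2u^2}.
$$
The result is
\begin{multline*}
\frac{\sqrt{2\pi n}}{\omega_n}\,\LL R=\Theta_1\big(e^{-2\Lambda^2}\big)
+\frac1{576n}\sum_{k\ge2}(-1)^kH^{(4)}(k\Lambda)\\
-\frac1{72n}\sum_{k=3,5,\ldots}H''(k\Lambda)+O\Big(\frac{e^{-2\Lambda^2}}{n}\Big).
\end{multline*}

Both sums are $O(e^{-2\Lambda^2})$. This is clear for $\Lambda\ge1$. For $\Lambda<1$ it is due
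to cancellation. Pairing consecutive terms bounds the first sum by
$\int_0^\infty|H^{(5)}|$. The second sum, completed by the bounded term $k=1$, differs by at
most $\int_0^\infty|H'''|$ from
$$
\frac1{2\Lambda}\int_0^\infty H''(u)\,du=-\frac{H'(0)}{2\Lambda}=0 .
$$
Finally, $\omega_n/\sqrt{2\pi n}=1+O(1/n)$, and \eqref{eq:Theta} and \eqref{eq:Qq} give
$$
\Theta_1\big(e^{-2\Lambda^2}\big)-\Theta_1(Q)=O\big((1+\Lambda^4)e^{-8\Lambda^2}/n\big)=O(Q/n).
$$
This proves \eqref{eq:goal}.
\end{proof}

For fixed $\varepsilon$, the estimates of Case 2 show that $\LL R/Q$ and $\Theta_1(Q)/Q$ are
exponentially small. So the ratios in \eqref{eq:one} and \eqref{eq:two} both equal
$1+c_1(\varepsilon)/n+O(n^{-2})$. Since $c_1(\varepsilon)\ne0$ for small $\varepsilon$, the
order $\frac1n$ cannot be improved in either estimate.

\begin{proof}[Proof of \eqref{eq:trunc}]
Here the constants may depend on $\alpha$, $x$ and $\tau=F(T)>\frac12$. Put
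$\varepsilon=xn^{-\alpha}$, so that $n\varepsilon^2=x^2n^{1-2\alpha}$. Theorem \ref{theo-5.1}
and \eqref{eq:Taylor} give
$$
\PP(D_n\ge\varepsilon)=2Q_n(\varepsilon)\big(1+O(1/n)\big),\qquad
Q_n(\varepsilon)=e^{-(2+o(1))n\varepsilon^2}.
$$
So it suffices to show that, for $\tau<1$ and some $\eta>0$,
\begin{equation}\label{eq:out}
\PP\Big(\sup_{t\in[\tau,1]}|F_n(t)-t|\ge\varepsilon\Big)=O\big(e^{-(2+\eta)n\varepsilon^2}\big).
\end{equation}
Choose $\rho\in(0,1)$ with $\rho^2>4\tau(1-\tau)$. Cover $[\tau,1]$ by finitely many
intervals $[u,u']\subset[\tau,1]$ with $u\ge\rho u'$. The process $[F_n(t)-t]/t$ is a reverse
martingale. Apply Doob's inequality to its exponential, and then Bernstein's estimate of the
binomial Laplace transform at time $u$. This gives
\begin{align*}
\PP\Big(\sup_{t\in[u,u']}|F_n(t)-t|\ge\varepsilon\Big)
&\le\PP\Big(\sup_{t\in[u,1]}\frac{|F_n(t)-t|}{t}\ge\frac{\rho\varepsilon}{u}\Big)\\
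&\le2\exp\Big(-\frac{n\rho^2\varepsilon^2}{2\tau(1-\tau)+\varepsilon}\Big).
\end{align*}
Since $\varepsilon\to0$, \eqref{eq:out} follows.
\end{proof}

\appendix

\section{\bf Laplace's method with uniform constants}
\label{sec-A}

The next lemma is standard. We prove it in order to record what the constants depend on.

\begin{lemma}\label{lem-A.1}
Let $\psi$ and $\chi$ be analytic and bounded by $M$ in the disc $|v|<1/M$. Assume that
$\psi(0)=\psi'(0)=0$, that $\kappa=-\psi''(0)$ is real, and that $\kappa\ge1/M$ and
$|\chi(0)|\ge1/M$. If $v_0>0$ is small enough in terms of $M$, then for all $n,J\ge1$,
$$
\int_{-v_0}^{v_0}e^{n\psi(v)}\chi(v)\,dv
=\chi(0)\sqrt{\frac{2\pi}{n\kappa}}\bigg\{1+\sum_{j=1}^{J-1}\frac{\alpha_j}{n^j}+O(n^{-J})\bigg\}.
$$
The coefficients $\alpha_j$ are bounded in terms of $M$ and $j$, and the constant in $O(\cdot)$
depends only on $M$, $v_0$ and $J$. The $\alpha_j$ are unchanged by an analytic change of the
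variable of integration. With all functions evaluated at $0$,
\begin{equation}\label{eq:alpha1}
\alpha_1=\frac{\chi''}{2\kappa\chi}+\frac{\chi'\psi'''}{2\kappa^2\chi}
+\frac{\psi^{(4)}}{8\kappa^2}+\frac{5(\psi''')^2}{24\kappa^3}.
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy's estimates, the function $u(v)=v\sqrt{-2\psi(v)/v^2}=\sqrt\kappa\,v+O(v^2)$ has an
analytic inverse on a disc around $0$ whose radius depends only on $M$. Write
$\chi(v)\,dv=W(u)\,du$. Then $W(0)=\chi(0)/\sqrt\kappa$, and $W$ is bounded in terms of $M$ on a
smaller disc of the same kind. The integral becomes $\int e^{-nu^2/2}W(u)\,du$, taken from
$u(-v_0)$ to $u(v_0)$.

For small $v_0$, the segments joining $u(\pm v_0)$ to $\pm\sqrt\kappa\,v_0$ lie in the region
$\re u^2\ge\kappa v_0^2/2$. So, with an exponentially small error, we may integrate over
$[-\sqrt\kappa\,v_0,\sqrt\kappa\,v_0]$ instead. Expand $W$ by Taylor's formula with remainder
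$O(u^{2J})$. The odd powers integrate to zero, and the even ones give the expansion, with
$$
\alpha_j=\frac{W^{(2j)}(0)}{2^j\,j!\,W(0)} .
$$
The coordinate $u$ is determined up to sign by $\psi=-u^2/2$, which proves the invariance.
Computing $W''(0)$ gives \eqref{eq:alpha1}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd ed.
World Scientific.

\bibitem{Bor} Borovkov, A.A. (1962). New limit theorems in boundary problems for sums of
independent terms. \emph{Sibirsk. Mat. Zh.} {\bf 3}, 645--694.

\bibitem{Dur} Durbin, J. (1973). \emph{Distribution Theory for Tests Based on the Sample
Distribution Function}. SIAM.

\bibitem{DKW} Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character
of the sample distribution function and of the classical multinomial estimator.
\emph{Ann. Math. Statist.} {\bf 27}, 642--669.

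\bibitem{Dwa} Dwass, M. (1974). Poisson processes and distribution-free statistics.
\emph{Adv. Appl. Probab.} {\bf 6}, 359--375.

\bibitem{IL} Inglot, T. and Ledwina, T. (1990). On probabilities of excessive deviations for
Kolmogorov--Smirnov, Cram\'er--von Mises and chi-square statistics.
\emph{Ann. Statist.} {\bf 18}, 1491--1495.

\bibitem{Kem} Kemperman, J.H.B. (1961). \emph{The Passage Problem for a Stationary Markov
Chain}. University of Chicago Press.

\bibitem{Lau} Lauwerier, H.A. (1963). The asymptotic expansion of the statistical distribution
of N.V. Smirnov. \emph{Z. Wahrsch. Verw. Gebiete} {\bf 2}, 61--68.

\bibitem{Lip} Liptser, R. (2009). Large deviations application to Billingsley's example.
arXiv preprint.

\bibitem{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} {\bf 18}, 1269--1283.

\bibitem{PG} Pelz, W. and Good, I.J. (1976). Approximating the lower tail-areas of the
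Kolmogorov--Smirnov one-sample statistic. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 38}, 152--156.

\bibitem{Ree} Reeve, H.W.J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality. arXiv:2403.16651.

\bibitem{Set} Sethuraman, J. (1964). On the probability of large deviations of families of
sample means. \emph{Ann. Math. Statist.} {\bf 35}, 1304--1316.

\bibitem{Sie} Siegmund, D. (1982). Large deviations for boundary crossing probabilities.
\emph{Ann. Probab.} {\bf 10}, 581--588.

\bibitem{Smi} Smirnov, N.V. (1944). Approximate laws of distribution of random variables from
empirical data. \emph{Uspekhi Mat. Nauk} {\bf 10}, 179--206.

\end{thebibliography}

\end{document}
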